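# Contextual Decision-Making with Knapsacks: The Optimal Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent who serves random requests from a fixed inventory of $n$ resources. The reward and consumption of each action also depend on a hidden external factor, and neither distribution is known. For non-degenerate instances with $k$ request types and stability factor $D$, Chen et al. proved an $O((n^2+k)/D^2)$ regret as the horizon $T$ grows. Their bound gains a term $\log T/D^2$ when the factor is seen only after non-null actions. They left open whether the dependence on $D$ can be improved.

We determine the best horizon-free bound up to absolute constants. Let $d$ be the total support size of the two distributions, and let $J\le1$ be the fluid value per round. For $n\le2^{1/D}$, the minimax regret is

$$\Theta\Big(\frac JD\,(d+\log n)\Big)\ \text{ with full information},\qquad \Theta\Big(\frac JD\Big(\frac d{\max\{J,D\}}+\log n\Big)\Big)\ \text{ with partial information}.$$

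One algorithm attains both bounds at every horizon without knowing $D$. We also construct instances with two resources on which re-solving with empirical estimates is worse than this by a factor $\Omega(\log(1/D))$.

## 1 Introduction

In contextual decision-making with knapsacks (CDMK), each of $T$ rounds brings a request $\theta_t$ and an independent external factor $\gamma_t$. The agent sees the request and commits to an action $a_t$. She then earns $r(\theta_t,a_t,\gamma_t)$ and spends $c(\theta_t,a_t,\gamma_t)$ from her inventory. She must learn both distributions as she goes.

Chen, Ai, Yang, Pan, Wang and Deng [1] showed that re-solving an empirical linear program (LP) has bounded or logarithmic regret when the fluid LP has a unique, non-degenerate solution. When regret does not grow with $T$, the size of the constant is what matters. Their bounds are quadratic in $1/D$ and in $n$. They also suppress the dual prices and a term exponential in the number of external factors. Two examples show why the precise dependence is of interest.

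**Example 1.1 (Rare payments).** An advertiser values impressions but pays only for clicks. Her budget per round is small, so its dual price is large. A bound that treats this price as a constant says little.

**Example 1.2 (Rare service).** A carrier can accept only a small share of its orders, and learns road conditions only by driving. It collects far fewer samples than a carrier with a traffic feed.

Three questions follow. What is the right power of $D$? Which other parameters must appear? What does partial information really cost?

### 1.1 Our Contributions

**Regret of order $1/D$, with no hidden constants and no $\log T$.** We give an algorithm with regret $O((k+|\Gamma|+\log n)/D)$ in both feedback models, where $\Gamma$ is the set of external factors (Theorems 3.1 and 4.1). The bound holds for every $T$, and its constant is absolute. In particular, the budgets, the dual prices and the number of actions do not enter. The algorithm replaces the empirical instance by a nearby *stable* instance before solving the LP.

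**Matching lower bounds, and the price of partial information.** Each term of our bounds is necessary (Theorems 5.1 and 5.2). The price of partial information is a factor $1/\max\{J,D\}$ on the cost of learning. Measured in units of $J$, that is, in rounds of revenue lost, the optimal dependence on $D$ is $1/D$ with full information and $1/D^2$ with partial information.

**Empirical re-solving is not optimal.** With one request type, three external factors and two resources, the algorithm of [1] can have regret $\Omega(\log(1/D)/D)$ (Theorem 5.4). A sharper analysis of that algorithm therefore cannot reach our bound.

*Table 1: Regret on $D$-stable instances, with $d=k+|\Gamma|$.*

| | Upper bound in [1] ($T\to\infty$, problem constants omitted) | Minimax rate (absolute constants) |
|---|---|---|
| Full information | $\dfrac{n^2+k}{D^2}$ | $\dfrac JD(d+\log n)$ |
| Partial information | $\dfrac{n^2+k+\log T}{D^2}$ | $\dfrac JD\Big(\dfrac d{\max\{J,D\}}+\log n\Big)$ |

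### 1.2 Related Work

**Re-solving and stability parameters.** Jasin and Kumar [2] proved bounded regret for re-solving under non-degeneracy. The $1/D^2$ analysis in [1] builds on Chen, Li and Ye [3]. In dynamic matching, regret inversely proportional to a stability radius, the general position gap, was obtained in [4, 5], and with unknown arrival rates in [6]. These are the closest precedents for the first power of $1/D$. Bounded regret against the hindsight optimum is possible even without non-degeneracy [7, 8].

In the matching models, estimation affects only the right-hand side of the LP. In CDMK it also changes the constraint matrix, so reduced costs are nonlinear in the unknown distribution. Theorem 5.4 exploits this difference.

**Gap-dependent learning and bandits with knapsacks.** With $m$ stochastic experts and gap $\Delta$, the optimal regret is of order $\log m/\Delta$ [9]. Theorem 5.1 uses the standard testing argument for bounds of this kind. With bandit feedback and knapsacks, the instance-dependent bounds of [10, 11, 12, 13] are logarithmic or polylogarithmic in $T$. Our pacing rule perturbs the LP solution according to the sign of each budget deviation. This idea is due to Flajolet and Jaillet [10] and is also used by Kumar and Kleinberg [14].

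## 2 Preliminaries

A *problem* consists of finite sets $\Theta,A,\Gamma$, known functions $r\in[0,1]$ and $c\in[0,1]^n$ on $\Theta\times A\times\Gamma$, and budget rates $\rho\in(0,1]^n$ with least entry $\rho^{\min}$. The set $A$ contains a null action $0$, with no reward or consumption, and at least one other action. We write $k=|\Theta|$ and $d=k+|\Gamma|$.

An *instance* is a pair $p=(u,v)$ of distributions on $\Theta$ and $\Gamma$, viewed as a vector in $\mathbb R^d$. The pairs $(\theta_t,\gamma_t)$ are i.i.d. with law $u\otimes v$. Total consumption may never exceed $\rho T$.

Vector inequalities are coordinatewise. The letter $K$ denotes a positive absolute constant that may change between occurrences. For a random variable $X$, we write $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$.

**The fluid benchmark.** A *plan* $z=(\phi,y)$ consists of a distribution $\phi(\theta,\cdot)$ on $A$ for each request and a slack vector $y\in\mathbb R^n_+$. Let

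$$R_p(\phi)=\sum_{\theta,a,\gamma}u(\theta)v(\gamma)\phi(\theta,a)\,r(\theta,a,\gamma),$$

and define $C_p(\phi)$ in the same way from $c$. The program $\mathrm{LP}(p,\kappa)$ maximizes $R_p(\phi)$ over plans with $C_p(\phi)+y=\kappa$. We write $J$ for the value of $\mathrm{LP}(p,\rho)$. The regret $\mathrm{Reg}$ is $TJ$ minus the expected total reward.

**Information feedback model.** With *full information*, $\gamma_t$ is revealed after every round. With *partial information*, it is revealed only if $a_t\ne0$.

**Stability.** We use the condition of [1, Assumption 3.1 and Proposition 3.1].

**Definition 2.1.** An instance $p$ is *$D$-stable* if there is a set $\beta$ of $k+n$ variables with the following property. For every instance $p'=(u',v')$ and every $\kappa$ with

$$\|u'-u\|_\infty\le D,\qquad\|v'-v\|_1\le D,\qquad\|\kappa-\rho\|_\infty\le D,$$

the program $\mathrm{LP}(p',\kappa)$ is feasible and each of its optimal plans has support $\beta$.

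The support records both the basic variables and the non-binding constraints. The formulation in [1] also lets non-binding budgets grow arbitrarily, which does not change the optimal $\phi$.

**Lemma 2.1.** *Let $p$ be $D$-stable. Each program in Definition 2.1 has a unique optimal plan. Let $z^*=(\phi^*,y^*)$ be that of $\mathrm{LP}(p,\rho)$.*

*(a) We have $D\le\rho^{\min}$. If $k\ge2$, then $u(\theta)>D$ for all $\theta$.*

*(b) If $\|u'-u\|_1\le D/2$ and $\|v'-v\|_1\le D/2$, then $p'$ is $D/2$-stable.*

*(c) If $\|p'-p\|_1+\|\kappa-\rho\|_\infty\le D/2$, the optimal plan $z'$ of $\mathrm{LP}(p',\kappa)$ satisfies $z^*/2\le z'\le3z^*/2$.*

The proof is in Appendix A.

## 3 Re-Solving on a Stabilized Estimate

We measure fit by relative error:

$$\mu(\hat p\mid p')=\max_j\,|\hat p_j-p'_j|/p'_j,$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

Let $\mathcal I_t$ be the set of rounds before $t$ in which the factor was revealed, and let $N_t=|\mathcal I_t|$. For $t\ge2$, let $\hat p_t=(\hat u_t,\hat v_t)$ be the empirical instance, built from $t-1$ requests and $N_t$ factors. For each level $D'$ in the grid $\mathcal D=\{2^{-i}\rho^{\min}:i\ge0\}$, define

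$$e_t(D')=\min\Big\{\tfrac12,\ \inf\{\mu(\hat p_t\mid p'):p'\text{ is }D'\text{-stable}\}\Big\}.$$

> **Algorithm 1: Stabilized re-solving.**
>
> Set $Q_1=0$. In round 1, play a fixed non-null action and set $y_1=0$. In each round $t\ge2$:
>
> 1. Let $D_t$ be the largest $D'\in\mathcal D$ with $\sum_{s\in\mathcal I_t,\,s\ge2}e_s(D')\le d/D'$.
> 2. If $e_t(D_t)<1/2$, choose a $D_t$-stable $p_t^\circ$ with $\mu(\hat p_t\mid p_t^\circ)\le\min\{1/2,\ e_t(D_t)+t^{-2}\}$. Otherwise set $p_t^\circ=\hat p_t$.
> 3. Set $\kappa_t=\rho-(D_t/4)\operatorname{sign}(Q_t)$.
> 4. Choose an optimal plan $z_t=(\phi_t,y_t)$ of $\mathrm{LP}(p_t^\circ,\kappa_t)$. Break ties by maximizing the probability of a non-null action under $p_t^\circ$.
> 5. Observe $\theta_t$ and draw $a_t$ from $\phi_t(\theta_t,\cdot)$.
>
> After every round, set $Q_{t+1}=Q_t+c_t+y_t-\rho$, where $c_t$ is the realized consumption. If a round begins with less than one unit of some resource, play the null action from then on.

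The levels $D_t$ are non-increasing, and we always have

$$\tfrac23\hat p_t\le p_t^\circ\le2\hat p_t,\qquad\tfrac34\rho\le\kappa_t\le\tfrac54\rho.\tag{1}$$

**Theorem 3.1.** *With full information, for every $D$-stable instance and every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le K\,\frac JD\,(d+\log n).$$

The proof, in Appendix B, separates two kinds of estimation error. A relative error $\eta$ in all probabilities costs $O(\eta J)$ per round, however large the dual prices are. An $\ell_1$ error well below $D_t$ changes each entry of the plan by at most a constant factor, by Lemma 2.1(c). It therefore only multiplies the first cost by a constant. This second step needs the *estimate* to be stable, which is the purpose of step 2.

What remains is the relative error left after an $\ell_1$ allowance has been used. It is summable over time.

**Lemma 3.1.** *Let $\hat q_N$ be the empirical distribution of the first $N$ terms of an i.i.d. sequence with law $q$ on $\ell$ points. For $0<\delta\le1$, define*

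$$\varepsilon_N(\delta)=\min\Big\{1,\ \min_{\|\tilde q-q\|_1\le\delta}\mu(\hat q_N\mid\tilde q)\Big\},\qquad b_N=\sum_j|\hat q_{N,j}-q_j|\,\mathbf 1\{|\hat q_{N,j}-q_j|>q_j/2\},$$

*where $\tilde q$ ranges over distributions. Then*

$$\Big\|\sum_{N\ge1}\varepsilon_N(\delta)\Big\|_{L^3}\le\frac{K\ell}\delta,\qquad\sum_{N\ge1}\mathbb E\,b_N\le K\ell.$$

Superscripts $u$ and $v$ denote these quantities for the requests and for the revealed factors. The revealed factors are i.i.d. with law $v$, since each action is chosen before its factor is drawn. We extend both sequences to infinite i.i.d. sequences.

## 4 Partial Information Feedback

Partial information slows the learning of $v$, but the regret stays bounded in $T$.

**Theorem 4.1.** *With partial information, for every $D$-stable instance and every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le K\,\frac JD\Big(\frac d{\max\{J,D\}}+\log n\Big)\le K\,\frac{d+\log n}D.$$

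The only new ingredient is a bound on the sampling rate. Let $\pi_t$ be the probability, given rounds $1,\dots,t-1$, that $\gamma_t$ is revealed under the plan $z_t$. Put $\nu=1$ with full information and $\nu=\max\{J,D\}$ with partial information.

**Lemma 4.1.** *If $t\ge2$ and $b^u_{t-1}=0$, then $\nu\le K\pi_t\,(1+b^v_{N_t}/D)$.*

The reason is simple. A plan that earns about $J$ per round must act in at least about a fraction $J$ of the rounds. A plan that exhausts a resource must act in at least about a fraction $D$. Appendix B.3 gives the proof.

## 5 Matching Lower Bounds

In this section $0<D\le1/32$ and $0<\bar J\le1$. The strategy may know the problem, $D$, $\bar J$ and $T$. All constructions have a single request type. The proofs are in Appendix C.

**Theorem 5.1 (Learning).** *Let $d\ge3$. For each feedback model there is a problem with one resource and $k+|\Gamma|\le d$ such that the following holds for all $T\ge d/D^3$. Every strategy has, on some $D$-stable instance with $J\le\bar J$,*

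$$\mathrm{Reg}\ge\frac{\bar Jd}{KD}\quad\text{(full information)},\qquad\mathrm{Reg}\ge\frac{\bar Jd}{KD\max\{\bar J,D\}}\quad\text{(partial information)}.$$

**Theorem 5.2 (Many resources).** *Let $4\le n\le2^{1/D}$. There is a $D$-stable instance with $|\Gamma|=2$, at most $n$ resources and $J\le\bar J$, and there is a horizon, at which every strategy has $\mathrm{Reg}\ge\bar J\log n/(KD)$. This holds even if the instance is known.*

The upper bounds are non-decreasing in $J$, and a sum of two terms is at most twice the larger one. We obtain the following.

**Corollary 5.3.** *Let $d\ge3$ and $1\le n\le2^{1/D}$. Consider the minimax regret over $D$-stable instances with $J\le\bar J$. Its supremum over all horizons, and all problems with $k+|\Gamma|\le d$ and at most $n$ resources, is*

$$\Theta\Big(\frac{\bar J}D(d+\log n)\Big)\quad\text{and}\quad\Theta\Big(\frac{\bar J}D\Big(\frac d{\max\{\bar J,D\}}+\log n\Big)\Big)$$

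*with full and partial information, respectively.*

Since the constants are absolute, the parameters may vary with $T$. Take $d=3$ and $\bar J=D=(3/T)^{1/3}$ in the partial-information problem of Theorem 5.1. Its total budget is then $\Theta(T^{2/3})$. On that class, the minimax regret is $O(1)$ with full information and $\Theta(T^{1/3})$ with partial information.

Our last result concerns *empirical re-solving* [1, Algorithm 1]. In round $t$, that algorithm plays an optimal plan of $\mathrm{LP}(\hat p_t,B_t/(T-t+1))$, where $B_t$ is the remaining inventory. It stops when some resource falls below one unit.

**Theorem 5.4.** *For every sufficiently small $D$, there is a $D$-stable instance with $k=1$, $|\Gamma|=3$ and $n=2$ on which empirical re-solving with full information has*

$$\mathrm{Reg}\ge\frac{\log(1/D)}{KD}\qquad\text{for all }T\ge2/D^3.$$

On the same instance, Algorithm 1 has regret at most $K/D$. The instance has budget rates of order $D$ and a family of slightly inferior actions, each tuned to one value of a rare event's probability. For about $1/D^2$ rounds, noise makes this family look attractive with constant probability. Empirical re-solving then picks the member tuned to its own estimate, and loses order $1/(Dt)$ in round $t$.

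## 6 Concluding Remarks

The bounds of [1] for non-degenerate instances can be improved to $O((k+|\Gamma|+\log n)/D)$ in both feedback models. Corollary 5.3 gives the optimal dependence on $D$, $J$, $n$ and $k+|\Gamma|$.

Three questions remain open. First, our lower bounds have $k=1$, so they do not show that $k$ is needed on its own. Second, the $\log n$ lower bound uses one horizon, and this term may be avoidable as $T\to\infty$. Third, Algorithm 1 searches over stable instances, and we do not know how to do this in polynomial time.

# Appendix

Appendix A treats stability. Appendix B proves the two upper bounds together. Appendix C contains the three constructions.

## A Proof of Lemma 2.1

Suppose one of the programs had two optimal plans. Both have support $\beta$, and the feasible set is bounded. Moving along the line through them until a coordinate vanishes gives an optimal plan with smaller support, a contradiction. Hence the optimum is unique and is a vertex. In particular, the columns in $\beta$ form an invertible matrix.

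(a) Feasibility at $\kappa=\rho-D\mathbf 1$ gives $D\le\rho^{\min}$. If $k\ge2$ and $u(\theta)\le D$, move the mass of $\theta$ to another request. Then $\phi(\theta,\cdot)$ is arbitrary, contradicting uniqueness.

(b) This follows from the triangle inequality.

(c) Let $z(\kappa')$ be the solution, supported in $\beta$, of the equality constraints of $\mathrm{LP}(p,\kappa')$. This map is affine, and it is non-negative when $\|\kappa'-\rho\|_\infty\le D$. We have $z'=z(\kappa')$ for $\kappa'=\kappa+C_p(\phi')-C_{p'}(\phi')$. Since

$$\|C_p(\phi)-C_{p'}(\phi)\|_\infty\le\|p-p'\|_1\quad\text{for all }\phi,\tag{2}$$

we get $\|\kappa'-\rho\|_\infty\le D/2$. Evaluating the map at $\rho\pm2(\kappa'-\rho)$ gives $z^*\pm2(z'-z^*)\ge0$. ∎

## B Missing Proofs in Sections 3 and 4

### B.1 Proof of Lemma 3.1

We use the following observation here and in B.2.

*Balancing.* Suppose $\sum_j\Delta_j=0$ and each $f_j$ lies between $0$ and $\Delta_j$. Then there is an $f'$ with each $f'_j$ between $0$ and $f_j$, with $\sum_jf'_j=0$, and with $\|\Delta-f'\|_1\le2\|\Delta-f\|_1$. To obtain it, shrink the entries having the sign of $\sum_jf_j$ by a total of $|\sum_jf_j|\le\|\Delta-f\|_1$.

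Let $\Delta=\hat q_N-q$. For $0<\varepsilon\le1$, put

$$S_N(\varepsilon)=\sum_j|\Delta_j|\,\mathbf 1\{|\Delta_j|>\varepsilon q_j\}.$$

Balance $f_j=\Delta_j\mathbf 1\{|\Delta_j|\le\varepsilon q_j\}$ and set $\tilde q=\hat q_N-f'$. This is a distribution with $\|\tilde q-q\|_1\le2S_N(\varepsilon)$. If $f_j=0$, then $\tilde q_j=\hat q_{N,j}$. Otherwise $\tilde q_j$ lies between $q_j$ and $\hat q_{N,j}$, so the relative error in coordinate $j$ is at most $|\Delta_j|/q_j\le\varepsilon$. Hence

$$S_N(\varepsilon)\le\delta/2\quad\Longrightarrow\quad\varepsilon_N(\delta)\le\varepsilon.\tag{3}$$

Let $\zeta_j=\sqrt N\,|\sqrt{\hat q_{N,j}}-\sqrt{q_j}|$. Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ for binary relative entropy give $\Pr[\zeta_j\ge x]\le2e^{-x^2}$. By Cauchy–Schwarz, $\|\zeta_j\mathbf 1\{\zeta_j\ge x\}\|_{L^6}\le Ke^{-x^2/12}$.

We have $|\Delta_j|\le2\zeta_j\sqrt{q_j/N}+\zeta_j^2/N$. Also, $|\Delta_j|>\varepsilon q_j$ implies $\zeta_j\ge\varepsilon\sqrt{Nq_j}/3$. Therefore

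$$\|S_N(\varepsilon)\|_{L^6}\le K\Big(\frac{M(\varepsilon\sqrt N)}{\sqrt N}+\frac\ell N\Big),\qquad M(a):=\sum_j\sqrt{q_j}\,e^{-a^2q_j/108}.$$

Each summand of $M$ has integral at most $K$, so $\int_0^\infty M\le K\ell$. By Minkowski's inequality, (3) and Markov's inequality,

$$\|\varepsilon_N(\delta)\|_{L^3}\le\int_0^1\Pr[S_N(\varepsilon)>\delta/2]^{1/3}\,d\varepsilon\le\frac K{\sqrt N}\int_0^\infty\min\Big\{1,\frac{M(a)^2}{N\delta^2}\Big\}\,da+K\min\Big\{1,\frac{\ell^2}{N^2\delta^2}\Big\}.$$

For every $x\ge0$, both $\sum_NN^{-1/2}\min\{1,x^2/N\}$ and $\sum_N\min\{1,x^2/N^2\}$ are at most $Kx$. Summing over $N$ proves the first claim.

For the second claim, Cauchy–Schwarz gives $\mathbb E\,b_N\le\sum_j\sqrt{2q_j/N}\,e^{-Nq_j/72}$. For each $j$, the sum over $N$ is at most $\int_0^\infty\sqrt{2/x}\,e^{-x/72}\,dx\le K$. ∎

### B.2 The Loss in One Round

Fix a $D$-stable instance $p$. Until B.6, we run Algorithm 1 for all $T$ rounds and ignore its stopping rule. We write $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$.

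Let $\lambda\ge0$ and $\omega(\theta)$ be optimal dual variables of $\mathrm{LP}(p,\rho)$, and let $g(\theta,a)\ge0$ be the reduced costs. Then $J=\lambda\cdot\rho+\sum_\theta\omega(\theta)$. The null action forces $\omega\ge0$, so $\lambda\cdot\rho\le J$. For every plan,

$$G(z):=\sum_{\theta,a}g(\theta,a)\phi(\theta,a)+\lambda\cdot y=J-R_p(\phi)+\lambda\cdot\big(C_p(\phi)+y-\rho\big).\tag{4}$$

Thus $G$ is a linear form with non-negative coefficients.

Set $\xi_1=1/D$. For $t\ge2$, set

$$\eta_t=e_t(D_t)+t^{-2}+\varepsilon^u_{t-1}(D_t/64)+\varepsilon^v_{N_t}(D_t/64),\qquad\xi_t=\eta_t+\frac{b^u_{t-1}+\pi_tb^v_{N_t}}D.$$

Both quantities are determined before round $t$, and $\eta_t\le3$.

Call a round $t\ge2$ *exceptional* if $a_t\ne0$ and either $\hat u_t(\theta_t)<u(\theta_t)/2$ or $\hat v_t(\gamma_t)<v(\gamma_t)/2$. Let $\bar c_t=0$ in exceptional rounds and $\bar c_t=c_t$ otherwise.

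**Lemma B.1.** *For $t\ge2$ and every resource $i$:*

*(a) The round is exceptional with conditional probability at most $2D\xi_t$, and $\mathbb E_t\bar c_t\le12\rho$.*

*(b) $C_p(\phi_t)\le(12+2\xi_t)\rho$ and $G(z_t)\le KJ\xi_t$.*

*(c) $|C^i_p(\phi_t)+y^i_t-\kappa^i_t|\le D_t/8+K\rho^i\xi_t$.*

*Part (b) also holds for $t=1$.*

*Proof.* For $t=1$, use $C_p(\phi_1)\le\mathbf 1\le\rho/D$ and (4). Now let $t\ge2$.

A coordinate with $\hat p_j<p_j/2$ has $p_j<2|\hat p_j-p_j|$. So the round is exceptional with probability at most $2b^u_{t-1}+2\pi_tb^v_{N_t}\le2D\xi_t$. Every other coordinate has $p_j\le3p^\circ_{t,j}$ by (1). Hence $\mathbb E_t\bar c_t\le9C_{p^\circ_t}(\phi_t)\le12\rho$. This proves (a). Since $D\le\rho^{\min}$, it also proves the first half of (b).

If $\eta_t>1/14$, the remaining claims follow from this bound, (4), and $0\le y_t\le\kappa_t\le5\rho/4$. So assume $\eta:=\eta_t\le1/14$.

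Then $p^\circ:=p_t^\circ$ is $D_t$-stable and $\mu(\hat p_t\mid p^\circ)\le\eta$. There is also an instance $\tilde p$ with $\mu(\hat p_t\mid\tilde p)\le\eta$ and $\|\tilde p-p\|_1\le D_t/32$. It follows that $|p^\circ-\tilde p|\le3\eta\tilde p$, and so

$$\sum_j\big(|p^\circ_j-p_j|-3\eta p_j\big)_+\le(1+3\eta)\|\tilde p-p\|_1\le D_t/16.$$

Clip $p^\circ-p$ to $[-3\eta p,3\eta p]$, balance its two blocks separately, and add the result to $p$. This gives an instance $p'$ with

$$|p'-p|\le3\eta p,\qquad\|p'-p^\circ\|_1\le D_t/8.$$

Rewards and consumptions are bilinear in $(u,v)$ with non-negative coefficients. Hence, for every $\phi$,

$$|R_{p'}(\phi)-R_p(\phi)|\le7\eta R_p(\phi),\qquad|C_{p'}(\phi)-C_p(\phi)|\le7\eta C_p(\phi).\tag{5}$$

In particular, $C_p\le2C_{p'}$.

Let $z'=(\phi',y')$ be optimal for $\mathrm{LP}(p',\rho)$. Dividing the non-null probabilities of $\phi^*$ by $1+7\eta$ makes it feasible for this program. By (5),

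$$R_p(\phi')\ge J\,\frac{1-7\eta}{(1+7\eta)^2}\ge(1-21\eta)J.$$

Also, $C_p(\phi')+y'-\rho=C_p(\phi')-C_{p'}(\phi')\le14\eta\rho$. So (4) gives $G(z')\le35\eta J$.

Now apply Lemma 2.1(c) at the $D_t$-stable instance $p^\circ$, once to $z_t$ and once to $z'$. It gives $z_t\le3z'$, and hence $G(z_t)\le105\eta J$. This proves (b).

Finally, the left side of (c) equals $|C^i_p(\phi_t)-C^i_{p^\circ}(\phi_t)|$. By (2) and (5), this is at most $D_t/8+7\eta C_p^i(\phi_t)$. Moreover, $C^i_p(\phi_t)\le2(\kappa_t^i+D_t/8)\le3\rho^i$. ∎

### B.3 Proof of Lemma 4.1

With full information, $\pi_t=\nu=1$. Consider partial information, and write $b=b^v_{N_t}$. Since $b^u_{t-1}=0$, (1) gives $u/3\le u^\circ_t\le3u$. Let $\pi^\circ$ be the non-null probability of $\phi_t$ under $p_t^\circ$. Then $\pi_t\ge\pi^\circ/3$.

If some resource constraint is tight in $z_t$, then $\pi^\circ\ge\min_i\kappa_t^i\ge3D/4$. If none is tight, then $\pi^\circ=1$. Otherwise, moving a little probability off the null action would preserve feasibility and optimality, contradicting the tie-breaking rule. In both cases $\pi^\circ\ge3D/4$.

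For every $f\in[0,1]^\Gamma$, the definition of $b$ gives

$$\tfrac12(f\cdot v-b)\le f\cdot\hat v_t\le\tfrac32f\cdot v+b.$$

Together with (1), this yields

$$R_{p^\circ_t}(\phi^*)\ge(J-b)/9,\qquad C_{p_t^\circ}(\phi^*)\le9(1+b/D)\rho.$$

Dividing the non-null probabilities of $\phi^*$ by $12(1+b/D)$ makes it feasible for $\mathrm{LP}(p_t^\circ,\kappa_t)$. Rewards are at most one, so

$$\pi^\circ\ge R_{p_t^\circ}(\phi_t)\ge\frac{J-b}{108(1+b/D)}.$$

Since $b\le\frac43\pi^\circ b/D$, both $J$ and $D$ are at most $K\pi^\circ(1+b/D)$. ∎

### B.4 The Accumulated Estimation Error

Let $H(\delta)=\sum_N\big(\varepsilon^u_N(\delta)+\varepsilon^v_N(\delta)\big)$. Lemma 3.1 gives $\|H(\delta)\|_{L^3}\le Kd/\delta$. We first show that the final level $D_T$ behaves like $D$.

**Lemma B.2.** *Let $X(D')$, for $D'\in\mathcal D$, be non-negative random variables with $\|X(D')\|_{L^3}\le B/D'$. Then $\mathbb E\,X(D_T)\le KB/D$.*

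*Proof.* For $D'\le D/2$, Lemma 2.1(b) gives

$$e_t(D')\le\varepsilon^u_{t-1}(D/2)+\varepsilon^v_{N_t}(D/2).$$

The indices $N_t$ are distinct over the rounds in which the factor is revealed. So $D_T<D'$ implies $H(D/2)>d/D'$, which has probability at most $K(D'/D)^3$.

It follows that $\Pr[D_T=D']\le K(D'/D)^3$ for every $D'\in\mathcal D$. For $D'\le D/4$, apply the previous bound to $2D'$; for larger $D'$ the claim is trivial. By Hölder's inequality,

$$\mathbb E\,X(D_T)\le\sum_{D'\in\mathcal D}\frac B{D'}\min\big\{1,\ K(D'/D)^2\big\}\le\frac{KB}D.\qquad∎$$

**Lemma B.3.** *The sum $\Xi=\sum_{t\le T}\xi_t$ satisfies $\mathbb E\,\Xi\le Kd/(\nu D)$.*

*Proof.* Let $t\ge2$. If $b^u_{t-1}>0$, then $k\ge2$ and $b^u_{t-1}>D/2$ by Lemma 2.1(a), so $\eta_t\le6b^u_{t-1}/D$. Otherwise Lemma 4.1 applies. Using $\eta_t\le3$ and $\nu\le1$, in either case

$$\xi_t\le\frac K\nu\Big(\pi_t\eta_t+\frac{\pi_tb^v_{N_t}+b^u_{t-1}}D\Big).$$

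Under the expectation, we may replace $\pi_t$ by the indicator that $\gamma_t$ is revealed. By Lemma 3.1, the fractions then sum to at most $Kd/D$ in expectation.

By step 1 of the algorithm, the sum of $e_t(D')$ over revealing rounds with $D_t=D'$ is at most $d/D'+1/2$. Since $D_t\ge D_T$, the sum of $\eta_t$ over all revealing rounds is at most

$$4d/D_T+1+H(D_T/64).$$

Lemma B.2 bounds its expectation by $Kd/D$. ∎

### B.5 The Deviation from the Budget

Fix a resource $i$ and a level $D'\in\mathcal D$. For $t\ge2$, let $w_t=\bar c^i_t-\mathbb E_t\bar c^i_t$. By Lemma B.1(a), we have $|w_t|\le1$ and $\mathbb E_tw_t^2\le12\rho^i$. Define $W_1^\pm=W_2^\pm=0$ and

$$W^\pm_{t+1}=\big(W^\pm_t\pm w_t-D'/8\big)_+.$$

Put $\alpha=D'/(384\rho^i)$ and $h=\alpha D'/8$, so that $h\le1/3072$. Then $\mathbb E_te^{\pm\alpha w_t}\le e^{12\rho^i\alpha^2}=e^{h/4}$. For either sign,

$$\mathbb E_t\cosh(\alpha W_{t+1})\le e^{h/4}\cosh(\alpha W_t-h)\le e^{-3h/4}\cosh(\alpha W_t)+e^{h/4}\sinh h.$$

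In this range of $h$, we have $e^{h/4}\sinh h\le2(1-e^{-3h/4})$. By induction, $\mathbb E\cosh(\alpha W_t)\le2$ for all $t$.

Let $Y_t(D')$ be the maximum of $W^\pm_t/\rho^i$ over both signs and all resources. By Markov's inequality and a union bound,

$$\Pr[Y_t(D')>x]\le8n\,e^{-D'x/384}.\tag{6}$$

We now compare $Q$ with these processes. Let $F_t$ indicate that round $t$ is exceptional, and let $F=\sum_tF_t$. By Lemma B.1(a) and (c), for $t\ge2$,

$$\Big|\,Q^i_{t+1}-Q^i_t-w_t+\frac{D_t}4\operatorname{sign}(Q^i_t)\Big|\le\frac{D_t}8+K\rho^i\xi_t+F_t.$$

Suppose $Q^i_t>0$, and let $s<t$ be the last index with $Q^i_s\le0$. Every increment of $Q^i$ has size at most 3, so

$$Q^i_t\le3+\sum_{\tau=s+1}^{t-1}\Big(w_\tau-\frac{D_T}8\Big)+K\rho^i\,\Xi+F.$$

The sum is at most $W_t^+$ for the level $D'=D_T$. The case $Q_t^i<0$ is symmetric. Thus, for all $t\le T+1$,

$$\max_i\frac{|Q^i_t|}{\rho^i}\le Y_t(D_T)+Z,\qquad Z:=K\,\Xi+\frac{F+3}D.\tag{7}$$

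Since $\mathbb EF\le2D\,\mathbb E\,\Xi$, Lemma B.3 gives $\mathbb EZ\le Kd/(\nu D)$.

### B.6 Proof of Theorems 3.1 and 4.1

For $T=1$, the regret is at most $J$. Let $T\ge2$.

Call round $t$ *lost* if, in the uninterrupted run, $\sum_{s<t}c^i_s>\rho^iT-1$ for some $i$. Cumulative consumption is non-decreasing. So the actual algorithm agrees with the uninterrupted run except in lost rounds, where it plays the null action. It never exceeds a budget.

Since $y_s\ge0$, a lost round has $Q^i_t>\rho^i(T-t+1)-1$ for some $i$. By (7), the number $L$ of lost rounds satisfies

$$L\le2Z+\frac2D+X(D_T),\qquad X(D'):=\sum_{t\le T}\mathbf 1\Big\{Y_t(D')>\frac{T-t+1}2\Big\}.$$

By Minkowski's inequality and (6),

$$\|X(D')\|_{L^3}\le\sum_{x\ge1}\min\big\{1,\ 8ne^{-D'x/768}\big\}^{1/3}\le\frac{K\log(2n)}{D'}.$$

Integrating (6) gives the same bound for $\|Y_{T+1}(D')\|_{L^3}$. Lemma B.2 and (7) now yield

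$$\mathbb EL+\mathbb E\max_i\frac{|Q^i_{T+1}|}{\rho^i}\le\frac KD\Big(\frac d\nu+\log(2n)\Big).\tag{8}$$

By (4), $J-R_p(\phi_t)=G(z_t)-\lambda\cdot\mathbb E_t[Q_{t+1}-Q_t]$. Whether a round is lost is determined before it begins, so

$$\mathrm{Reg}=\mathbb E\sum_{t\le T}G(z_t)-\lambda\cdot\mathbb EQ_{T+1}+\mathbb E\sum_{t\text{ lost}}R_p(\phi_t).$$

From $G(\phi_t,0)\ge0$ and Lemma B.1(b), we get $R_p(\phi_t)\le J(13+2\xi_t)$. Combining this with Lemmas B.1(b) and B.3, the bound $\lambda\cdot\rho\le J$, and (8) gives

$$\mathrm{Reg}\le K\,\frac JD\Big(\frac d\nu+\log n\Big).$$

The two values of $\nu$ give the two theorems. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

**The construction.** Let $\ell=\lfloor(d-1)/2\rfloor\ge d/4$, $h=8D$ and $\Gamma=[\ell]\times\{\pm1\}$.

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of $\{\pm1\}^\ell$. A greedy choice therefore gives a set $\Sigma\subseteq\{\pm1\}^\ell$ of size $M\ge e^{\ell/8}$ with pairwise distances above $\ell/4$. In particular, $M\ge2$.

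The non-null actions are the elements of $\Sigma$. For a scale $w\in(0,1]$ and each $\sigma\in\Sigma$, define

$$r\big(a,(j,b)\big)=w\,\frac{1+a_jb}2,\qquad v_\sigma(j,b)=\frac{1+h\sigma_jb}{2\ell}.$$

Under $v_\sigma$, action $\sigma$ has mean reward $w(1+h)/2$. Every other action, including the null action, is worse by more than $wh/4=2wD$. A perturbation of $v_\sigma$ of size $D$ changes these differences by at most $wD$.

**Testing.** Draw $\sigma$ uniformly from $\Sigma$. The relative entropy of $v_\sigma$ from the uniform law is at most $h^2$. So $N$ samples carry at most $Nh^2$ nats about $\sigma$.

By Fano's inequality, guessing $\sigma$ with probability at least $3/4$ requires

$$Nh^2\ge\mathrm{kl}(3/4,\,1/M)\ge(\ln M)/8\ge\ell/64.$$

The middle inequality can be checked directly for $M=2$. For $M\ge3$, it follows from $\mathrm{kl}(3/4,1/M)\ge\frac34\ln M-0.57$.

Put $N_0=\lceil\ell/(64h^2)\rceil\le d/D^2$. Any guess based on fewer than $N_0$ samples is wrong with probability at least $1/4$.

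**Full information.** Let all consumptions be zero, and set $\rho=1/2$ and $w=\bar J$. Each instance has $J\le\bar J$ and is $D$-stable, with support consisting of $\sigma$ and the slack. Averaged over $\sigma$, each of the first $N_0$ rounds loses at least $wD/2$. The regret is therefore at least $N_0wD/2\ge\bar Jd/(KD)$.

**Partial information.** Let every non-null action consume one unit, and set

$$\rho=\max\{\bar J/2,\ 2D\},\qquad w=\min\{1,\ \bar J/\rho\}.$$

Each instance has $J\le\rho w\le\bar J$ and is $D$-stable, with support consisting of $\sigma$ and the null action.

A strategy takes at most $\rho T$ non-null actions, and $\rho T\ge N_0$. The benchmark credits each of these $\rho T$ opportunities with the best mean reward. Let $a_{(N)}$ be the $N$-th non-null action, or $0$ if there is none. It depends only on internal randomness and the first $N-1$ revealed factors. Hence $a_{(N)}\ne\sigma$ with probability at least $1/4$ for each $N\le N_0$. The regret averaged over $\sigma$ is at least

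$$\frac{N_0wD}2\ge\frac{wd}{KD}\ge\frac{\bar Jd}{KD\max\{\bar J,D\}}.\qquad∎$$

### C.2 Proof of Theorem 5.2

**The construction.** Let

$$\ell=\min\big\{\lfloor\log_2n\rfloor-1,\ \lfloor1/(4D)\rfloor\big\}\ge(\log_2n)/8.$$

The factor $\gamma$ is uniform on $\{\pm1\}$. There are $\ell$ *risky* actions with reward $\bar J$ and one *default* action with reward $\bar J/2$. There are $\ell+2^\ell\le n$ resources:

- Each risky action consumes one unit of its own private resource, whose budget rate is $1/(2\ell)$.
- Each $\sigma\in\{\pm1\}^\ell$ indexes a shared resource with budget rate $1/2+2D$. Risky action $a$ consumes $(1+\sigma_a\gamma)/2$ of it, and the default action consumes $1/2$.

Under any perturbation of size $D$, each shared resource has mean consumption at most $(1+D)/2$, so it is slack. The private budget rates stay positive and sum to at most $3/4$. The unique optimum exhausts the private resources and otherwise plays the default action. Its support has size $\ell+1+2^\ell$. Thus the instance is $D$-stable, and $J=3\bar J/4$.

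**The regret.** Let $M=\lfloor(32D)^{-2}\rfloor$ and $T=2\ell M$. Suppose risky action $a$ is played $N_a\le M$ times and the null action $N_0$ times. With $L=\sum_a(M-N_a)$,

$$\mathrm{Reg}=(\bar J/2)\,\mathbb E[L+N_0].$$

Generate the factors met by action $a$ as the steps of a simple random walk $S_a$. Consider the shared resource whose signs agree with those of the numbers $S_a(N_a)$. Its budget constraint gives

$$\sum_a|S_a(N_a)|-N_0\le4DT=8D\ell M\le\ell\sqrt M/4.$$

We have $|S_a(N_a)|\ge|S_a(M)|-(M-N_a)$. Khintchine's inequality gives $\mathbb E|S_a(M)|\ge\sqrt{M/2}$. Hence

$$\mathbb E[L+N_0]\ge\Big(\frac1{\sqrt2}-\frac14\Big)\ell\sqrt M\ge\frac{\log n}{KD}.\qquad∎$$

### C.3 Proof of Theorem 5.4

**The construction.** Let $q=100D$ and $\Gamma=\{-1,0,1\}$. Describe a distribution $v$ by $s=v(0)/q$ and $h=\mathbb E\gamma$. The true instance has $s=1$ and $h=-2D$. The budget rates are $\rho=(q/32,\ q/2)$.

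Let $\mathcal X=\{1,1+D,1+2D,\dots\}\cap[1,2]$. The non-null actions are as follows.

| Action | Reward | Resource 1 | Resource 2 |
|---|---|---|---|
| $b_1$ | $1/2$ | $\mathbf 1\{\gamma=0\}$ | $0$ |
| $b_2$ | $1/2$ | $0$ | $q$ |
| $a_x$, for $x\in\mathcal X$ | $(1+\gamma)/2$ | $q/(2x)$ | $(x/2)\,\mathbf 1\{\gamma=0\}$ |

**Solving the LP.** Suppose $1/2\le s\le2$ and $\|\kappa-\rho\|_\infty\le D$, and put $\bar\kappa=\kappa/q$. Then $\bar\kappa^1\in[0.02,0.05]$ and $\bar\kappa^2\in[0.49,0.51]$. The first resource constraint reads

$$s\,\phi(b_1)+\sum_x\frac{\phi(a_x)}{2x}\le\bar\kappa^1.$$

Under this constraint, $b_1$ and the $a_x$ together have probability at most $4\bar\kappa^1\le0.2$. They use at most $8\bar\kappa^1q\le0.4q$ of the second resource. An optimal plan therefore spends the rest of that resource on $b_2$, and gives positive probability to both $b_2$ and the null action. Twice its value equals

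$$\bar\kappa^2+\phi(b_1)+\sum_x\Big(1+h-\frac{xs}2\Big)\phi(a_x).$$

Per unit of $\bar\kappa^1$, action $b_1$ returns $1/s$, and action $a_x$ returns

$$2(1+h)x-sx^2=\frac{(1+h)^2}s-s\Big(x-\frac{1+h}s\Big)^2.\tag{9}$$

An optimal plan spends all of the first resource on the actions with the highest return.

If $-1<h<0$, then $b_1$ is strictly best. This holds under every perturbation of size $D$. So the instance is $D$-stable, with support $\{b_1,b_2,0\}$.

Its dual prices are $\lambda=(1,1)/(2q)$, and $J=\lambda\cdot\rho$. The reduced costs satisfy

$$g(a_x)=\frac12\Big(\frac{x+1/x}2-1+2D\Big)\ge\frac{(x-1)^2}8.$$

By (4), every feasible strategy has $\mathrm{Reg}\ge\mathbb E\sum_tg(a_t)$.

**The empirical plan.** Fix an integer $N$ with $D^{-3/2}\le N\le D^{-2}$, and consider round $N+1$. Since $T\ge2/D^3$, the algorithm has not stopped, and

$$\Big\|\frac{B_{N+1}}{T-N}-\rho\Big\|_\infty\le\frac N{T-N}\le D.$$

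Let $\hat s$ and $\hat h$ be the empirical parameters. Define the event

$$E_N=\Big\{\tfrac34\le\hat s\le1-(Nq)^{-1/2}\Big\}\cap\Big\{D\le\hat h\le\tfrac12\Big\}.$$

We claim that $\Pr[E_N]\ge1/K$ for all small $D$, uniformly in $N$.

The number of zeros is binomial with mean $Nq\ge100D^{-1/2}$. By the Berry–Esseen theorem, the probability of the first event tends to $\Phi(-1)$ as $D\to0$, where $\Phi$ is the standard normal distribution function.

Now condition on any such number of zeros. The other samples are at least $N/2$ independent signs with mean in $[-4D,0]$. The threshold $DN$ exceeds the mean of their sum by at most $5DN\le5\sqrt N$, which is at most 8 standard deviations. So Berry–Esseen gives the second event a conditional probability of at least $\Phi(-8)-o(1)$. This proves the claim.

On $E_N$, the point $x_0=(1+\hat h)/\hat s$ lies in $[1+(Nq)^{-1/2},\,2]$, and some $x\in\mathcal X$ is within $D$ of it. By (9), that action returns at least $(1+2D)/\hat s-D^2>1/\hat s$. Every optimal empirical plan therefore spends the first resource entirely on actions $a_x$ with $|x-x_0|\le D$.

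These actions have total probability at least $2\bar\kappa^1\ge0.04$. Since $(Nq)^{-1/2}\ge\sqrt D/10\ge2D$, each of them has $x-1\ge(Nq)^{-1/2}/2$. Thus $\mathbb E\,g(a_{N+1})\ge1/(KNq)$, and

$$\mathrm{Reg}\ge\sum_{D^{-3/2}\le N\le D^{-2}}\frac1{KND}\ge\frac{\log(1/D)}{KD}.\qquad∎$$
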